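# A Short Proof of the Wang–Yuan Componentwise Error Bound for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yuan associate an auxiliary system of linear inequalities with a linear complementarity problem and a nonnegative trial vector. They prove that every solution of this system bounds, component by component, the distance from the trial vector to some solution of the problem. We prove their theorem at full strength in a few lines, using Brouwer's theorem and one inequality on each face of a box. No interval arithmetic, scaling matrix or inclusion test is needed. We also show that Brouwer's theorem can be replaced by an elementary count of endpoints of line segments.

*Keywords:* linear complementarity problem, componentwise error bound, sign condition, parity argument

## 1. Introduction

For $M=(m_{ij})\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, put $F(x)=Mx+q$. A vector $x^*$ solves the linear complementarity problem $LCP(M,q)$ if

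$$x^*\ge 0,\qquad F(x^*)\ge 0,\qquad (x^*)^TF(x^*)=0.$$

The standard reference is Cottle, Pang & Stone (1992).

Given a trial vector $\hat x\ge0$, one would like to know how far it is from a solution. Mathias & Pang (1990) and Chen & Xiang (2006) bound this distance in norm when $M$ is a P-matrix. Alefeld, Chen & Potra (1999) and Alefeld, Wang & Shen (2004) give interval tests which certify that a box contains a solution. The main theorem of Wang & Yuan (2011, Theorem 2.2) makes no structural assumption on $M$. It turns any solution of an auxiliary system of linear inequalities into a vector $r$ such that

$$|\hat x-x^*|\le r$$

for some solution $x^*$.

Their proof is the only one we know of. It quotes the test of Alefeld, Wang & Shen, a Brouwer-type criterion which requires the map $x\mapsto\max(0,x-\Delta F(x))$ to send a box into itself. The diagonal matrix $\Delta$ is chosen according to the signs of the $m_{ii}$, the image of the box is evaluated in interval arithmetic, and both ends of the resulting interval vector are estimated.

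We first cut the box down to its nonnegative part, and then project onto that box instead of the orthant. The resulting map sends the box into itself automatically. All that remains is to check the sign of $F_i$ on the faces, and the auxiliary inequalities give these signs directly. The complete argument consists of Theorems 2.1 and 2.2 below, and the only result it quotes is Brouwer's theorem: *a continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point.* An alternative argument at the end of Section 2 removes this citation as well.

The tools are classical. Sign conditions on opposite faces are those of the Poincaré–Miranda theorem (Miranda, 1940). Solving a problem on a compact convex set and then excluding the artificial boundary is a standard method for variational inequalities; see Hartman & Stampacchia (1966), Eaves (1971) and Facchinei & Pang (2003, Section 2.2). The counting argument adapts that of Lemke & Howson (1964) and Lemke (1965). Our contribution is the short derivation of the Wang–Yuan theorem by these means.

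We use the following notation. Inequalities, absolute values, $\max$ and $\min$ act entrywise, and $e=(1,\dots,1)^T$. For $a\le b$, the box $\{x:a\le x\le b\}$ is written $[a,b]$; we allow $a_i=b_i$. Finally,

$$FEA(M,q):=\{x\in\mathbb R^n: x\ge0,\ Mx+q\ge0\}.$$

## 2. Error Bound

The first step is an existence criterion of Poincaré–Miranda type.

**THEOREM 2.1** Let $0\le a\le b$. Suppose that, for every $x\in[a,b]$ and every index $i$,

$$x_i=b_i\quad\Longrightarrow\quad F_i(x)\ge0, \tag{2.1}$$

$$x_i=a_i>0\quad\Longrightarrow\quad F_i(x)\le0. \tag{2.2}$$

Then $LCP(M,q)$ has a solution in $[a,b]$.

*Proof.* The continuous map $x\mapsto\max(a,\min(b,x-F(x)))$ sends $[a,b]$ into itself, so it has a fixed point $x\ge0$. If $F_i(x)<0$, then $x_i=b_i$, since otherwise the map would increase $x_i$. This contradicts (2.1), so $F(x)\ge0$. If $F_i(x)>0$, then likewise $x_i=a_i$, and (2.2) forces $x_i=0$. □

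We now recall the auxiliary data of Wang and Yuan. For $\hat x\ge0$, put $y=F(\hat x)$ and $\alpha=\{i:\hat x_i\le y_i\}$, and define

$$(\tilde x_i,\tilde y_i)=\begin{cases}(\hat x_i,\ y_i)&\text{if } i\in\alpha,\\ (0,\ -|y_i|)&\text{if } i\notin\alpha.\end{cases} \tag{2.3}$$

Define $\tilde M=(\tilde m_{ij})$ and $\tilde q$ by

$$\tilde m_{ii}=m_{ii},\qquad \tilde m_{ij}=-|m_{ij}|\quad(j\ne i),\qquad \tilde q=\tilde M\tilde x+\tilde y. \tag{2.4}$$

**THEOREM 2.2** (Wang & Yuan) Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\hat x\ge0$ be arbitrary. If $u\in FEA(\tilde M,\tilde q)$ and $r=\tilde x+u$, then $LCP(M,q)$ has a solution $x^*$ with $|\hat x-x^*|\le r$.

*Proof.* The hypothesis says that $r\ge\tilde x\ge0$ and $\tilde Mr\ge-\tilde y$. Take $a=\max(0,\hat x-r)$ and $b=\hat x+r$. Every $x\in[a,b]$ satisfies $|x-\hat x|\le r$ and $F(x)=y+M(x-\hat x)$.

If $x_i=b_i$, then

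$$F_i(x)\ \ge\ y_i+m_{ii}r_i-\sum_{j\ne i}|m_{ij}|r_j\ =\ y_i+(\tilde Mr)_i\ \ge\ y_i-\tilde y_i\ \ge\ 0.$$

If $x_i=a_i>0$, then $x_i=\hat x_i-r_i$ and $\hat x_i>r_i\ge\tilde x_i$. Hence $i\notin\alpha$, and

$$F_i(x)\ \le\ y_i-m_{ii}r_i+\sum_{j\ne i}|m_{ij}|r_j\ =\ y_i-(\tilde Mr)_i\ \le\ y_i-|y_i|\ \le\ 0.$$

Theorem 2.1 now gives a solution in $[a,b]$. □

This completes the proof of the main theorem. Wang and Yuan's bound for H-matrices, and its comparison with the bound of Chen and Xiang, follow from it. We include their deduction in condensed form.

**COROLLARY 2.1** Let $\hat x\ge0$, and let $M$ be an H-matrix with positive diagonal part $D$, so that $\tilde M^{-1}$ exists and is nonnegative. Put $\rho=|\min(\hat x,y)|$. Then $LCP(M,q)$ has a solution $x^*$ with

$$|\hat x-x^*|\ \le\ \varphi_H(\hat x):=\tilde x+\tilde M^{-1}\max(0,-\tilde q)\ \le\ \tilde M^{-1}\max(D,I)\,\rho. \tag{2.5}$$

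*Proof.* The vector $u=\tilde M^{-1}\max(0,-\tilde q)$ lies in $FEA(\tilde M,\tilde q)$, which gives the first inequality. By (2.3), we have $0\le\tilde x\le\rho$ and $-\tilde y\le\rho$. Thus $\tilde M\tilde x\le D\tilde x\le D\rho$, and

$$\tilde M\varphi_H(\hat x)=\max(\tilde M\tilde x,-\tilde y)\le\max(D,I)\,\rho.$$

Multiplying by $\tilde M^{-1}\ge0$ gives the second inequality. □

**REMARK 2.1** For these matrices the solution is unique (Cottle, Pang & Stone, 1992). Taking $p$-norms in (2.5) gives $\|\varphi_H(\hat x)\|_p\le\|\tilde M^{-1}\max(D,I)\|_p\|\rho\|_p$, whose right side is the Chen–Xiang bound. If $\hat x$ is the solution, then $\rho=0$, and so $\varphi_H(\hat x)=0$.

Because $F$ is affine, Brouwer's theorem can be replaced by Lemke's parity argument, started at the lower corner of the box. Nothing above depends on this alternative.

*Second proof of Theorem 2.1, without a fixed point theorem.* Using only (2.1), we shall find $x\in[a,b]$ with

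$$F(x)\ge0,\qquad (x-a)^TF(x)=0. \tag{2.6}$$

This suffices, since $F_i(x)>0$ then gives $x_i=a_i$, and hence $x_i=0$ by (2.2).

*Perturbation.* Consider the $2n+1$ affine functions

$$t,\qquad z_i=x_i-a_i,\qquad w_i=F_i(x)+t$$

of $(x,t)\in\mathbb R^{n+1}$. They satisfy $w-Mz-te=Ma+q$. If $n+2$ of them vanish at one point, then $Ma+q$ lies in the span of $n-1$ columns of $[\,I\ \ M\ \ e\,]$. Finitely many proper subspaces cannot cover a nonempty open set. By adding an arbitrarily small positive vector to $q$, we can therefore arrange that

- (i) at most $n+1$ of the functions vanish at any point, and
- (ii) the inequality in (2.1) is strict.

It is enough to treat this case, because $[a,b]$ is compact and (2.6) passes to the limit.

*Segments.* For $S\subseteq\{1,\dots,n\}$, let $L_S\subseteq\mathbb R^{n+1}$ be given by the $n$ equations

$$w_i=0\quad(i\in S),\qquad z_i=0\quad(i\notin S).$$

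Let $E_S\subseteq L_S$ be the polyhedron on which the other $n+1$ functions are nonnegative and $x_i\le b_i$ for $i\in S$. On $E_S$ we have $x\in[a,b]$. For $i\in S$ we also have $F_i(x)=-t\le0$, so $x_i<b_i$ by (ii). Hence, by (i), at most one defining inequality is tight at any point of $E_S$.

A nonempty $E_S$ contains no line, so it has a vertex. At least $\dim L_S\ge1$ inequalities are tight there, and therefore $L_S$ is a line. The set $E_S$ is not a single point, since that would require two tight inequalities. No inequality is tight at a relative interior point, since it would then be tight on all of $L_S$, and a second one would be tight at the vertex. Thus $E_S$ is a ray or a segment of positive length, and its endpoints are exactly its points with a tight inequality.

*Counting.* The set $E_\emptyset$ is a ray of the form $\{a\}\times[t_0,\infty)$. Every other $E_S$ is bounded, because $t=-F_i(x)$ for $i\in S$. So the number of pairs $(S,v)$, with $v$ an endpoint of $E_S$, is odd.

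If $t>0$ at $v$, then exactly one index $i$ has $z_i=w_i=0$ there. Moving $i$ into or out of $S$ gives another pair with the same $v$. This matches the pairs with $t>0$ in twos. Some endpoint therefore has $t=0$, and it satisfies (2.6). □

## 3. Examples

The first example displays the sign conditions. The second shows how much the existence assertion of Theorem 2.2 contains.

**EXAMPLE 1** Wang and Yuan consider

$$M=\begin{bmatrix}0&2\\1&1\end{bmatrix},\qquad q=\begin{bmatrix}-1\\-1\end{bmatrix},\qquad \hat x=\begin{bmatrix}1/4\\5/4\end{bmatrix},$$

and obtain $r=(1/4,3/4)^T$. Our box is $[0,\tfrac12]\times[\tfrac12,2]$. The function $F_1=2x_2-1$ is nonnegative on the whole box. The function $F_2=x_1+x_2-1$ is positive on the face $x_2=2$ and nonpositive on the face $x_2=\tfrac12$. Nothing is required on the face $x_1=0$. Both solutions, $(0,1)^T$ and $(\tfrac12,\tfrac12)^T$, lie in the box.

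**EXAMPLE 2** Let $C\in\mathbb R^{n\times n}$ be the payoff matrix of a symmetric two-player game. Choose $\gamma$ so that every entry of $M=\gamma ee^T-C$ is at least $2$, and put $q=-e$ and $\hat x=e$. Then $y=Me-e\ge e$, so $\alpha$ contains every index. With $D$ the diagonal part of $M$,

$$\tilde q=(\tilde M+M)e-e=2De-e\ge0.$$

Thus $u=0$ is feasible, and Theorem 2.2 gives a solution $x^*$. It is nonzero because $Mx^*\ge e$.

For $s=x^*/(e^Tx^*)$ we have $(Cs)_i\le\gamma-1/(e^Tx^*)$, with equality whenever $s_i>0$. So $s$ is a best reply to itself. Theorem 2.2 therefore implies that every finite symmetric two-player game has a symmetric equilibrium (Nash, 1951).

## 4. Final Remarks

We close by comparing the argument with the original one.

- The first proof uses one projection and two one-line estimates. It dispenses with the quoted inclusion test, the interval evaluation of $(I-\Delta M)([x]-\hat x)$, the choice of $\Delta$ by cases, and the identity $|I-\Delta M|=I-\Delta\tilde M$. Zero or negative diagonal entries, and zero components of $r$, need no separate treatment.

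- The second proof of Theorem 2.1 is longer than the first, but needs only compactness and elementary facts about polyhedra. With it, the Wang–Yuan theorem is proved without quoting any fixed point theorem or any existence theorem for complementarity problems.

- By Example 2, every proof of Theorem 2.2 also proves the existence of equilibria in symmetric two-player games. This suggests, though it does not prove, that some fixed point or parity step has to remain.

- The hypothesis and the bound in Theorem 2.2 are exactly those of Wang and Yuan. Like theirs, the theorem says nothing when $FEA(\tilde M,\tilde q)$ is empty.
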